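# The recovery order of convex and nonconvex sparse relaxations is hard to approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsest solutions of linear systems are usually sought through a convex or nonconvex relaxation. We study whether the exactness of such a relaxation can be recognized from the data. The recovery order of a matrix with $n$ columns is the largest $s$ such that the relaxation recovers every $s$-sparse vector. Fix a small $\varepsilon>0$. Assuming FPT $\ne$ W[1], we show that no polynomial-time algorithm distinguishes two cases: $\ell_1$-minimization and all its concave variants have order at least $n^{1-\varepsilon}$, or even $\ell_0$-minimization has order less than $n^{\varepsilon}$. Assuming only P $\ne$ NP, we obtain the same gap for $\ell_p$-minimization with any fixed $p<1$, and the gap $n^{1/2-\varepsilon}$ versus $n^\varepsilon$ for $\ell_1$-minimization. All reductions are deterministic. Under the first assumption, we also treat phaseless measurements and the uniform version of the constant $p^*$ below which the $\ell_p$ relaxation is exact.

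**Keywords** Nonconvex relaxation · Sparse solution · Null space property · Hardness of approximation

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q17 · 94A12

## 1 Introduction

Relaxation methods replace the number of nonzero entries of a vector by a penalty such as $\|\mathbf z\|_p^p$ with $0<p\le1$. Fung and Mangasarian (2011) and Peng et al. (2015) showed that, under linear constraints, this replacement is exact below a data-dependent exponent $p^*$. You et al. (2019) extended the result to finite unions of polytopes and to a class of concave penalties. They left open the problem of finding an expression for $p^*$. Behind that problem lies a basic question: given a matrix, can one tell which relaxations are exact, and up to which sparsity?

Tractable sufficient conditions are known (d'Aspremont and El Ghaoui 2011; Juditsky and Nemirovski 2011), but they can greatly underestimate the true sparsity level. Tillmann and Pfetsch (2014) proved that the exact computation of the null space constant is NP-hard. The restricted isometry property, which is sufficient but not necessary for recovery, is NP-hard to certify exactly (Bandeira et al. 2013) or within some constant factor (Weed 2018). Larger gaps for that property follow from the small-set expansion and planted clique hypotheses (Natarajan and Wu 2014; Koiran and Zouzias 2014).

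Another line of work concerns the sparsest nonzero vector of a subspace. Bhattiprolu et al. (2025) proved hardness over the reals within every constant factor, under randomized reductions. Polynomial gaps for sparse and short vectors have appeared since (Hair and Sahai 2026; see also arXiv:2612.12869). A bound on support sizes, however, does not make a given relaxation exact; see Example 2.1. Among analytic notions of sparsity, Bhattiprolu (2026) proved almost polynomial hardness for the $\ell_1\to\ell_2$ distortion of a subspace, under randomized quasipolynomial reductions.

We show that the answer to the question is negative in the worst case, with the largest possible exponent. Unless FPT $=$ W[1], one cannot efficiently distinguish matrices for which *every* relaxation recovers all $n^{1-\varepsilon}$-sparse vectors from matrices for which *no method* recovers all $n^\varepsilon$-sparse vectors (Theorem 4.1). For $\ell_p$-minimization with fixed $p<1$, the same gap is NP-hard. For $\ell_1$-minimization we prove NP-hardness with $n^{1/2-\varepsilon}$ in place of $n^{1-\varepsilon}$ (Theorem 4.2). To our knowledge, no polynomial gap for these orders with $p>0$ was known under a worst-case assumption.

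The proofs use several earlier ideas. Signed combinations of local assignments, and a recursion that shrinks them, come from Dinur et al. (2003). Our maps are smooth in the spirit of Khot (2002) and are obtained from the lossless condensers of Guruswami et al. (2009). The link between lossless expansion and the $\ell_1$ norm is due to Berinde et al. (2008), and one gadget is modelled on the tensor tests of Ben-Sasson and Sudan (2006). The main additional steps are a gluing theorem for signed measures with an absolute error bound, and a thresholding argument that applies it to vectors that are not sparse.

Section 2 collects definitions and tools. Section 3 constructs the hard matrices. Section 4 derives the results for several sparse problems, and Sect. 5 concludes.

We use the following notation. For a vector $\mathbf v$ and an index set $S$, $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and vanishes elsewhere. A vector is $K$-sparse if it has at most $K$ nonzero entries. The field with two elements is $\mathbb F$, and logarithms are to base 2. Lists may contain repetitions. The symbols $\mathbb E$ and $\mathbb P$ refer to independent uniform choices from lists.

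## 2 Preliminaries

A *penalty* is a nondecreasing concave function $f$ on $[0,\infty)$ with $f(0)=0$ and $f(t)>0$ for $t>0$. This includes $t$, $\operatorname{sign}(t)$, and all functions considered by You et al. (2019), such as $t^p$, $t/(t+p)$ and $1-e^{-t/p}$. For $A\in\mathbb R^{m\times n}$ and $\mathbf x\in\mathbb R^n$, consider

$$\min_{\mathbf z}\ \sum_{i=1}^n f(|z_i|)\quad\text{s.t.}\quad A\mathbf z=A\mathbf x. \tag{1}$$

The *recovery order* $s_f(A)$ is the largest $s\le n$ such that every $s$-sparse $\mathbf x$ is the unique optimal solution of (1). We write $s_p(A)$ for $f(t)=t^p$ and $s_0(A)$ for $f=\operatorname{sign}$. The following facts are standard (Gribonval and Nielsen 2007; Foucart and Rauhut 2013, Chaps. 2 and 4).

**Proposition 2.1**

(i) *For $0<p\le1$, $s_p(A)\ge s$ if and only if $\|\mathbf v_S\|_p^p<\frac12\|\mathbf v\|_p^p$ for all nonzero $\mathbf v\in\ker A$ and all $|S|\le s$.*

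(ii) *$s_0(A)\ge s$ if and only if $\|\mathbf v\|_0>2s$ for all nonzero $\mathbf v\in\ker A$.*

(iii) *Every penalty satisfies $s_1(A)\le s_f(A)\le s_0(A)$.*

**Example 2.1** Let $\ker A$ be spanned by $(1,\delta,\dots,\delta)^\top$ with $\delta>0$. Then $s_0(A)=\lfloor(n-1)/2\rfloor$, whereas $s_p(A)=0$ as soon as $(n-1)\delta^p\le1$.

We call a distinguishing problem *W[1]-hard* if the problem of deciding whether a graph $G$ has a $k$-clique reduces to it in deterministic time $g(k)|G|^{O(1)}$, with $g$ computable. A polynomial-time algorithm for it would give FPT $=$ W[1], and hence refute the exponential time hypothesis (Chen et al. 2006).

A *measure* on a finite set is an arbitrary real function $\mu$ on it, and $\|\mu\|$ is its $\ell_1$ norm. The image $g\mu$ under a map $g$ is obtained by summing over fibres. Taking images increases neither the norm nor the support size. For each measure we fix an ordering of its domain by decreasing $|\mu|$. The first point of a fibre is its *leader*.

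Let $Y$ be a finite-dimensional space over $\mathbb F$. For a measure $\mu$ on $Y/Z$, we write $\mu/V$ for its image on $Y/(Z+V)$, and likewise for sets. If $\mu'$ is a measure on $Y/Z'$, we put
$$\operatorname{dist}(\mu,\mu'):=\|\mu/Z'-\mu'/Z\|.$$

**Definition 2.1** A list $\mathcal V$ of subspaces of $Y$ is *$(K,\eta)$-lossless modulo $Z$* if $\mathbb E_{V\in\mathcal V}|S/V|\ge(1-\eta)|S|$ for every $S\subseteq Y/Z$ with $|S|\le K$. We omit "modulo $Z$" when $Z=0$. A list of linear maps is lossless if the list of their kernels is.

Shrinking the subspaces preserves losslessness, and so does concatenating lossless lists.

**Proposition 2.2** (Guruswami et al. 2009) *Let $J\ge1$ and $w\ge\kappa\ge1$ be integers, and let $0<\eta<1$. There is a $(2^\kappa,\eta)$-lossless list of $D$ linear maps $\mathbb F^w\to\mathbb F^\beta$, constructible in time polynomial in $w$ and $D$, with*
$$1/\eta\le D\le(2w^2/\eta)^{J+1},\qquad \beta\le(1+1/J)\kappa+\log D .$$

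**Proof** Let $E$ be irreducible of degree $d$ over $\mathbb F_q$. For $\lambda\in\mathbb F_q$, map a polynomial $P$ of degree less than $d$ to $H_\lambda P=((P^{h^i}\bmod E)(\lambda))_{0\le i<t}$. Theorem 3.3 of the cited paper gives $\mathbb E|H_\lambda(S)|\ge(1-dht/q)|S|$ for $|S|\le h^t$. These maps are $\mathbb F$-linear when $q$ and $h$ are powers of two (see Cheraghchi and Indyk 2017, Theorem 12). Take $e=\lceil\log(w^2/\eta)\rceil$, $h=2^{Je}$, $D=q=2^{(J+1)e}$, $d=\lceil w/\log q\rceil$ and $t=\lceil\kappa/(Je)\rceil$. The polynomial $E$ can be found deterministically (Shoup 1990). $\square$

**Proposition 2.3**

(i) *Let $\mathcal V$ be $(K,\eta)$-lossless modulo $Z$, and let $\mu$ be a $K$-sparse measure on $Y/Z$. For the map $Y/Z\to Y/(Z+V)$, the expected sum of $|\mu|$ over the non-leaders is at most $\eta\|\mu\|$. Consequently $\mathbb E\|\mu/V\|\ge(1-2\eta)\|\mu\|$.*

(ii) *Let $\mathcal V$ be $(K,\eta)$-lossless, and let $W$ be a subspace with $|W|\le K$. Then $\mathbb P(V\cap W\ne0)\le2\eta$, and $\mathcal V$ is $(K/|W|,\eta)$-lossless modulo $W$.*

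(iii) *If $(H_\lambda)$ is $(K,\eta)$-lossless, then the maps $(y_0,y_1,\dots,y_L)\mapsto(y_0,H_\lambda y_1,\dots,H_\lambda y_L)$ are $(K,L\eta)$-lossless.*

**Proof** (i) The set $S_t=\{|\mu|>t\}$ contains exactly $|S_t|-|S_t/V|$ non-leaders. Take expectations and integrate over $t>0$. The second claim follows from the triangle inequality in each fibre.

(ii) If $V\cap W\ne0$, then $|W/V|\le|W|/2$, which gives the first claim. The preimage $\tilde S$ of $S\subseteq Y/W$ has $|S||W|$ points and satisfies $|\tilde S/V|\le|S/V||W|$, which gives the second.

(iii) Let $|S|\le K$. Apply (i) to the image of the counting measure of $S$ on each block $y_j$, $j\ge1$. On average at most $L\eta|S|$ points of $S$ have a block that is not a leader. The remaining points have distinct images. $\square$

## 3 Construction of the hard matrices

### 3.1 Gluing sparse measures

Let $\mathcal V_1,\mathcal V_2,\mathcal V_3$ be lists of subspaces of $Y$, and let $V_i$ denote a member of $\mathcal V_i$. We use two conditions.

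**(L)** Whenever $\{i,j,l\}=\{1,2,3\}$, the list $\mathcal V_l$ is $(5K,\eta)$-lossless modulo $0$, modulo every $V_i$, and modulo every $V_i+V_j$.

**(G)** Suppose cosets $c_2(V_2)$ of each $V_2$ and $c_3(V_3)$ of each $V_3$ satisfy $\mathbb P(c_2(V_2)\cap c_3(V_3)=\emptyset)\le40\eta$. Then some $y\in Y$ satisfies $\mathbb P(y\in c_3(V_3))\ge2/3$.

**Proposition 3.1** *Let $\eta\le10^{-3}$. If $\mathcal V_2$ and $\mathcal V_3$ are $(2^{3b},\eta)$-lossless and their members have dimension at most $b$, then (G) holds.*

**Proof** Draw $V_2,V_2'\in\mathcal V_2$ and $V_3,V_3'\in\mathcal V_3$. By Proposition 2.3(ii), their sum is direct with probability at least $1-6\eta$. With probability at least $1-166\eta\ge2/3$, in addition, both cosets $c_2(V_2),c_2(V_2')$ meet both cosets $c_3(V_3),c_3(V_3')$.

The four intersection points then form a closed quadrilateral whose sides lie in the four subspaces. Directness forces all sides to vanish. Thus $c_2(V_2)\cap c_2(V_2')$ is a single point, and it lies in $c_3(V_3)$. Fix $V_2,V_2'$ for which this has conditional probability at least $2/3$. $\square$

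**Theorem 3.1** *Assume (L) and (G), where $K$ is a positive integer and $\eta\le10^{-3}$. For each $i$ and $V\in\mathcal V_i$, let $\mu_{i,V}$ be a $K$-sparse measure on $Y/V$. Suppose that*
$$\mathbb E\operatorname{dist}(\mu_{i,V_i},\mu_{j,V_j})\le\delta\qquad(i\ne j).$$
*Then there is a $4K$-sparse measure $\nu$ on $Y$ with $\mathbb E\|\mu_{i,V_i}-\nu/V_i\|\le2\delta/\eta$ for $i=1,2,3$.*

**Proof** Put $\omega_{i,V}=\mu_{i,V}-\nu/V$ and $m_i=\mathbb E\|\omega_{i,V_i}\|$. Choose $\nu$ to minimize $m_3$ among all $4K$-sparse measures. A minimizer exists because each support gives a linear program. The residuals $\omega_{i,V}$ are $5K$-sparse and have the same mutual distances as the $\mu_{i,V}$.

*Step 1. The support $S$ of $\nu$ has fewer than $4K$ points.* Suppose $|S|=4K$. On average over $V_3$, at most $2\eta|S|$ points of $S$ share their coset with another point of $S$. Of the other points, at most $K$ lie over the support of $\mu_{3,V_3}$. Hence some $y\in S$ is of neither kind with probability at least $3/4-2\eta>1/2$. Deleting $y$ from $\nu$ lowers $\|\omega_{3,V_3}\|$ by $|\nu(y)|$ on that event, and raises it by at most $|\nu(y)|$ otherwise. This contradicts minimality.

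We are therefore free to add a small point mass of either sign to $\nu$. Minimality now gives

$$\mathbb P\big(\sigma\,\omega_{3,V_3}(y+V_3)>0\big)\le\tfrac12\qquad(y\in Y,\ \sigma=\pm1). \tag{2}$$

*Step 2. Comparison of the residuals.* Proposition 2.3(i) gives $(1-2\eta)m_i\le m_j+\delta$ for $i\ne j$. The theorem follows if $m_1\le\delta/\eta$. Suppose instead that $\delta<\eta m_1$. Then $m_2,m_3\le2m_1$.

Fix $V_1,V_2,V_3$ and abbreviate $\omega_i=\omega_{i,V_i}$. For $c\in Y/(V_1+V_2+V_3)$, let $a_i\in Y/V_i$ be the leader for $\omega_i$ over $c$. Let $e(c)$ be the sum of six terms:

- for each $i$, the sum of $|\omega_i|$ over the non-leaders above $c$;
- for each $i<j$, the sum of $|\omega_i/V_j-\omega_j/V_i|$ over the points above $c$.

Two applications of (L) show that the list $(V_j+V_l)$ is $(5K,2\eta)$-lossless modulo $V_i$. Therefore

$$\mathbb E\sum_c e(c)\le2\eta(m_1+m_2+m_3)+3\delta\le13\eta m_1. \tag{3}$$

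On $Y/(V_i+V_j)$, the point masses $\omega_i(a_i)$ at $a_i+V_j$ and $\omega_j(a_j)$ at $a_j+V_i$ differ in norm by at most $e(c)$. Hence

$$|\omega_i(a_i)|>e(c)\ \Longrightarrow\ a_i\cap a_j\ne\emptyset\ \text{ and }\ |\omega_i(a_i)-\omega_j(a_j)|\le e(c). \tag{4}$$

Call a point $a\in Y/V_1$ above $c$ *good* if $|\omega_1(a)|>2e(c)$. A good point equals $a_1$. By (4), the cosets $a,a_2,a_3$ then meet pairwise, and $\omega_3(a_3)$ has the sign of $\omega_1(a)$.

*Step 3. A point violating (2).* The sum of $|\omega_1|$ over the points that are not good is at most $3\sum_c e(c)$. By (3), we can fix $V_1$ and $a$ with $\omega_{1,V_1}(a)\neq0$ such that $a$ is good with probability at least $1-39\eta$ over $V_2,V_3$.

For $j=2,3$, let $c_j(V_j)$ be the first coset of $V_j$, in the ordering for $\omega_{j,V_j}$, that meets $a$. It depends only on $V_j$, and it equals $a_j$ whenever $a$ is good. So (G) provides a point $y$. With probability at least $2/3-39\eta>1/2$, the number $\omega_{3,V_3}(y+V_3)$ has the sign of $\omega_{1,V_1}(a)$. This contradicts (2). $\square$

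### 3.2 A reduction from the clique problem

**Theorem 3.2** *Fix rational $\varepsilon,\rho\in(0,1)$. There are $\gamma>0$ and a deterministic algorithm, running in time $g(k)|G|^{O(1)}$ with $g$ computable, that maps $(G,k)$ to a matrix $A\in\{0,\pm1\}^{m\times n}$ with $m\le n^{1-\gamma}$ and the following properties.*

(i) *If $G$ has a $k$-clique, then $\ker A$ contains a nonzero $0/1$ vector with at most $n^\varepsilon$ ones.*

(ii) *If $G$ has no $k$-clique, then for all $\mathbf v\in\mathbb R^n$ and all $|S|\le n^{1-\varepsilon}$,*
$$\|\mathbf v_S\|_1\le\rho\|\mathbf v\|_1+\|A\mathbf v\|_1. \tag{5}$$

**Proof** *Step 1. Parameters.* Let $t=\lceil9/\varepsilon\rceil$. By adding vertices adjacent to all others, assume $k\ge t+2$. Put
$$r=k-t,\qquad L=\binom k2,\qquad \Gamma=10^{4r}\big(1+L(2L)^r\big),\qquad \eta=\frac{\rho}{20\Gamma}.$$
Add isolated vertices so that the vertex set is $\mathbb F^\ell$, and let $X=(\mathbb F^\ell)^k$. Proposition 2.2, with $J=2k$, gives a $(2^{(k-4)\ell},\eta)$-lossless list of $D$ maps $H_\lambda$ on $X$. For fixed $k$, $D$ is bounded by a polynomial in $\ell$. Taking $\ell$ above a computable function of $k$, we therefore have

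$$r(LD)^{r+1}\le2^{\ell/2},\qquad 5\cdot4^r\le2^\ell,\qquad 2^{-\ell}\le\eta/2. \tag{6}$$

Each $H_\lambda$ then has at most $(k-3)\ell$ output bits. So for each $i<j$ we can choose an $\ell$-dimensional subspace of $\ker H_\lambda\cap\{x_i=x_j=0\}$. Call the resulting list $\mathcal V_{ij}$, and let $\mathcal V$ be the concatenation of these $L$ lists. Put
$$\kappa=(t-5)\ell,\qquad K=2^{(t-7)\ell},\qquad M=|\mathcal V|^r.$$
By Proposition 2.3(ii), $\mathcal V$ and each $\mathcal V_{ij}$ are $(2^\kappa,\eta)$-lossless modulo every subspace of dimension at most $(r+1)\ell$.

*Step 2. The matrix.* For a tuple $\tau$ of members of $\mathcal V$, let $Z_\tau$ be their sum. Call $\tau$ *direct* if this sum is direct. If $\tau\in\mathcal V_{ij}^r$, then $x_i$ and $x_j$ are constant on each coset of $Z_\tau$. Call such a coset *forbidden* if $x_i$ and $x_j$ are not adjacent in $G$. Other tuples have no forbidden cosets.

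The columns of $A$ are the pairs consisting of a direct $\tau\in\mathcal V^r$ and a coset of $Z_\tau$ that is not forbidden. A vector $\mathbf v$ is thus a family of measures $\mu_\tau$ on $X/Z_\tau$, $\tau\in\mathcal V^r$. They vanish at forbidden cosets, and $\mu_\tau=0$ when $\tau$ is not direct.

For $\tau\in\mathcal V^r$, a position $h\le r$ and $V'\in\mathcal V$, let $\tau'$ be $\tau$ with its $h$-th entry replaced by $V'$. Whenever $(\tau,V')$ is direct, include in $A$ the rows that compute
$$\mu_\tau/Z_{\tau'}-\mu_{\tau'}/Z_\tau .$$

By Proposition 2.3(ii), some direct tuple uses two different lists $\mathcal V_{ij}$. Together with (6), this gives
$$2^{t\ell}\le n\le2^{(t+1)\ell},\qquad m\le2^{(t-1/2)\ell}.$$
Hence we may take $\gamma=1/(2t)$, and we have $M\le n^\varepsilon$ and $n^{1-\varepsilon}\le2^{(t-8)\ell}$. The construction takes time $2^{O(t\ell)}$, as required.

If $x\in X$ lists a clique, take $\mu_\tau$ to be the unit mass at $x+Z_\tau$ for each direct $\tau$. This proves (i).

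*Step 3. Thresholding.* Now assume there is no clique, and scale $\mathbf v\ne\mathbf 0$ so that $\|\mathbf v\|_1=M$. Then $\mathbb E\|\mu_\tau\|=1$. For any family $\xi$ of measures on the spaces $X/Z_\tau$, indexed by the tuples of one length, define
$$\Delta(\xi)=\max_h\ \mathbb E_{\tau,V'}\operatorname{dist}(\xi_\tau,\xi_{\tau'}).$$
If $\tau$ is direct, then $(\tau,V')$ fails to be direct with probability at most $2\eta$. On that event we bound the distance by $\|\mu_\tau\|+\|\mu_{\tau'}\|$. The roles of $\tau$ and $\tau'$ are symmetric, so

$$\Delta(\mu)\le\frac{\|A\mathbf v\|_1}{M|\mathcal V|}+4\eta. \tag{7}$$

Let $\theta=M/K$, and let $T(u)=\operatorname{sign}(u)\max(|u|-\theta,0)$ act pointwise. Each $T\mu_\tau$ is $K$-sparse. We claim that

$$\mathbb E_{V'}\big\|(T\mu_\tau)/V'-T(\mu_\tau/V')\big\|\le3\eta\|\mu_\tau\|. \tag{8}$$

Split $\mu_\tau=\mu^1+\mu^2+\mu^3$ into parts with disjoint supports. Here $\mu^1$ and $\mu^2$ consist of the leaders and the non-leaders among the $2^\kappa$ largest entries, and $\mu^3$ is the rest. Proposition 2.3(i) gives $\mathbb E\|\mu^2\|\le\eta\|\mu_\tau\|$. The entries of $\mu^3$ have modulus at most $M2^{-\kappa}$, and fibres have at most $2^\ell$ points. Hence $T\mu^3=0$ and $|\mu^3/V'|\le2^{-\ell}\theta\le\eta\theta/2$ pointwise.

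Since $\mu^1$ has at most one entry in each fibre, $(T\mu^1)/V'=T(\mu^1/V')$. Thus $(T\mu_\tau)/V'$ is within $\|\mu^2\|$ of $T(\mu^1/V')$. Since $T$ is 1-Lipschitz, $T(\mu_\tau/V')$ is within $\|\mu^2\|$ of $T(\mu^1/V'+\mu^3/V')$. Finally, $T(\mu^1/V')$ and $T(\mu^1/V'+\mu^3/V')$ both vanish where $|\mu^1/V'|\le\theta/2$. There are at most $2\|\mu_\tau\|/\theta$ other points, and each contributes at most $\eta\theta/2$ to their difference. This proves (8).

Applying (8) to both $\tau$ and $\tau'$, and using (7), we obtain

$$\Delta(T\mu)\le\frac{\|A\mathbf v\|_1}{M|\mathcal V|}+10\eta. \tag{9}$$

*Step 4. Gluing.* Let $\xi^r=T\mu$. Suppose $\xi^j$ is a family of $4^{r-j}K$-sparse measures indexed by $\mathcal V^j$. For each $\sigma\in\mathcal V^{j-1}$, apply Theorem 3.1 in $X/Z_\sigma$, with $10^{-3}$ in place of $\eta$. All three lists are the image of $\mathcal V$, and the measures are $\xi^j_{(\sigma,V)}$. Condition (L) holds by Step 1, and (G) holds by Proposition 3.1. We obtain $4^{r-j+1}K$-sparse measures $\xi^{j-1}_\sigma$ with
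$$\mathbb E_{\sigma,V}\big\|\xi^j_{(\sigma,V)}-\xi^{j-1}_\sigma/V\big\|\le2000\,\Delta(\xi^j).$$

To estimate $\operatorname{dist}(\xi^{j-1}_\sigma,\xi^{j-1}_{\sigma'})$, reduce the difference modulo one more random $V$. By Proposition 2.3(i), this loses at most a factor 2. Comparing with $\xi^j_{(\sigma,V)}$ and $\xi^j_{(\sigma',V)}$ gives, for $j\ge2$,
$$\Delta(\xi^{j-1})\le2(2000+1+2000)\Delta(\xi^j)\le10^4\Delta(\xi^j).$$
After $r$ steps we have a single $4^rK$-sparse measure $\nu$ on $X$. Summing the errors gives

$$\mathbb E_\tau\|T\mu_\tau-\nu/Z_\tau\|\le10^{4r}\Delta(T\mu). \tag{10}$$

*Step 5. The absence of a clique.* Let $\nu_{ij}$ be the restriction of $\nu$ to the points with $x_i,x_j$ not adjacent. For $\tau\in\mathcal V_{ij}^r$, the measure $\nu_{ij}/Z_\tau$ is the restriction of $\nu/Z_\tau$ to the forbidden cosets, where $T\mu_\tau$ vanishes. These tuples form a fraction $L^{-r}$ of all tuples. So (10) and $r$ applications of Proposition 2.3(i) give
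$$\|\nu_{ij}\|\le(2L)^r10^{4r}\Delta(T\mu).$$
As there is no clique, $\|\nu\|\le\sum_{i<j}\|\nu_{ij}\|$. By (10), it follows that $\mathbb E\|T\mu_\tau\|\le\Gamma\Delta(T\mu)$. For $|S|\le2^{(t-8)\ell}$, inequality (9) now yields
$$\|\mathbf v_S\|_1\le M\Gamma\Delta(T\mu)+|S|\theta\le(10\Gamma\eta+2^{-\ell})M+\frac{\Gamma}{|\mathcal V|}\|A\mathbf v\|_1 .$$
Since $10\Gamma\eta+2^{-\ell}\le\rho$ and $|\mathcal V|\ge1/\eta\ge\Gamma$, this proves (5). $\square$

### 3.3 A reduction from satisfiability

The next reduction runs in polynomial time. In exchange, it gives a weaker inequality than (5).

**Theorem 3.3** *Fix $\varepsilon\in(0,1)$. A deterministic polynomial-time algorithm maps a 3-CNF formula to a matrix $A\in\{0,\pm1\}^{m\times n}$ with the following properties.*

(i) *If the formula is satisfiable, then $\ker A$ contains a nonzero $0/1$ vector with at most $n^\varepsilon$ ones.*

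(ii) *Otherwise, $\|\mathbf v_{S^c}\|_1\ge n^{-\varepsilon}\|\mathbf v\|_1$ for all $\mathbf v\in\ker A$ and all $|S|\le n^{1-\varepsilon}$.*

**Proof** By adding unused variables, assume there are $N$ variables and at most $N$ clauses, with $N$ large. Fix an integer $J\ge100/\varepsilon$ and put
$$\alpha=1/J,\qquad \kappa=\lceil C\log N\rceil,\qquad \beta=\lfloor(1+2\alpha)\kappa\rfloor,$$
where $C$ is a large constant chosen in Step 4. Every use of Proposition 2.2 below has this $J$, dimension at most $N$, and error at least $1/(2000N)$. So $\log D\le\alpha\kappa$ for large $C$. In particular, maps that are lossless for sets of size $2^\kappa$ can be taken to have $\beta$ output bits.

*Step 1. Networks.* A *network* has nodes $u$, each with an $\mathbb F$-space $Y_u$ in which some points may be forbidden. An edge between distinct nodes $u,u'$ is a pair of linear maps $g,g'$ from $Y_u,Y_{u'}$ to a common target. The *size* is the number of nodes and edges. The *width* is the largest dimension of a node or target.

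A *solution* is a choice of unforbidden points $y_u$ with $gy_u=g'y_{u'}$ on every edge. The network is *$(K,\Gamma)$-sound* if all $K$-sparse measures $\mu_u$ that vanish at forbidden points satisfy
$$\max_u\|\mu_u\|\le\Gamma\delta,\qquad\text{where }\ \delta=\max_{\text{edges}}\|g\mu_u-g'\mu_{u'}\|.$$

Start with a root $\mathbb F^N$ and a $(2^\kappa,1/4)$-lossless list $(H_\lambda)$ on it. For each clause and each $\lambda$, add a node $\mathbb F^\beta\times\mathbb F^3$ in which the points ending in the falsifying pattern are forbidden. Connect it to the root. The map on the new node is the identity, and the map on the root sends $x$ to $H_\lambda x$ followed by the three variables of the clause.

A satisfying assignment gives a solution. Suppose the formula is unsatisfiable. By Proposition 2.3(i), the part of a $2^\kappa$-sparse root measure that falsifies a given clause has norm at most $2\delta$. Hence the network is $(2^\kappa,2N+1)$-sound.

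*Step 2. One round of width reduction.* Let the current width be $w$. First replace each edge whose target has dimension greater than $\beta$ by its compositions with a $(2^\kappa,1/4)$-lossless list. All targets now have dimension at most $\beta$.

Next replace each node $Y=Y_u$ of dimension $d\ge(1+8\alpha)\kappa$ by a gadget. Clause nodes are never replaced. All nodes of a gadget are quotients of $Y$. To *join* $Y/Z$ and $Y/Z'$ means to add the natural edge with target $Y/(Z+Z')$. A node $Y/Z$ is *derived* from a list of nodes $Y/V$ if it is joined to all of them and the subspaces $V$ are $(2^\kappa,\eta)$-lossless modulo $Z$.

Each gadget has a *core*, with one node $Y/V$ for each member of three lists satisfying (G), and satisfying (L) whenever $5K\le2^\kappa$. Nodes from different lists are joined. For each edge at $u$, with map $g$, we add derived nodes until we reach one through which $g$ factors. The edge is then moved to that node. There are two cases.

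*Case (a): $d<(4\beta)^6$.* Put $b=\lceil\alpha d\rceil$ and $\eta=10^{-3}$. We have $(1+2\alpha)\kappa\le(1-5\alpha)d$, and therefore
$$(1+\alpha)(\kappa+3b)+\alpha\kappa\le d-b .$$
So Proposition 2.2 yields a $(2^{\kappa+3b},\eta)$-lossless list of $b$-dimensional subspaces. Use three copies of it as the core. Conditions (L) and (G) follow from Propositions 2.3(ii) and 3.1. For a map $g$, choose a $b$-dimensional subspace $Z\subseteq\ker g$, and derive $Y/Z$ from the first list. All new nodes have dimension at most $(1-\alpha)d$.

*Case (b): $d\ge(4\beta)^6$.* Put $a=\lfloor d^{1/3}\rfloor$ and $\eta=1/(1000a)$. Write
$$Y=Y_0\oplus(\mathbb F^a\otimes\mathbb F^a\otimes\mathbb F^a),\qquad \dim Y_0\le6a^2 .$$
Take a $(2^\kappa,\eta/(2a^2))$-lossless list $H_\lambda:\mathbb F^a\to\mathbb F^\beta$. Let $H^{(i)}_\lambda$ apply $H_\lambda$ along axis $i$ and leave $Y_0$ unchanged. The three lists are $(\ker H^{(i)}_\lambda)_\lambda$ for $i=1,2,3$. The kernel of a product along distinct axes is the sum of the kernels. Hence (L) follows from Proposition 2.3(iii).

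To verify (G), draw $\lambda_1,\dots,\lambda_a$ for the second list and $\lambda$ for the third. By Proposition 2.3(ii), the maps $H_{\lambda_j}$ have a common nonzero kernel vector with probability at most $2^a(2\eta)^a\le4\eta$. So, with probability at least $1-4\eta-40a\eta\ge2/3$, they have none and $c_3(\lambda)$ meets every $c_2(\lambda_j)$. Fix $\lambda_1,\dots,\lambda_a$ for which this has conditional probability at least $2/3$.

Choose linear maps $L_j$ with $\sum_jL_jH_{\lambda_j}=I$, and points $y^j\in c_2(\lambda_j)$. Let $y$ have the $Y_0$-part of $y^1$. Its tensor part is obtained by applying $L_jH_{\lambda_j}$ along axis 2 to the tensor part of $y^j$ and summing over $j$. Suppose $c_3(\lambda)$ contains $y'$ and meets every $c_2(\lambda_j)$. Then $H^{(2)}_{\lambda_j}H^{(3)}_\lambda(y^j-y')=0$ for all $j$. Applying $L_j$ and summing gives $H^{(3)}_\lambda(y-y')=0$, that is, $y\in c_3(\lambda)$. This proves (G).

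Now write an edge map as $g(y)=g_0(y_0)+\sum_{i=1}^a g_i(y_i)$, where $y_0\in Y_0$ and $y_1,\dots,y_a$ are the slices indexed by axis 1. Put $q_j(y)=\sum_{1\le i\le j}g_i(y_i)$. Add the quotients of $Y$ by the kernels of
$$P_{j,\lambda}(y)=\big(H^{(1)}_\lambda y,\ q_j(y)\big),\qquad Q_{j,\lambda}(y)=\big(H^{(2)}_\lambda y,\ (g_j(y_i))_{i=1}^a,\ q_{j-1}(y)\big)$$
for $1\le j\le a$. The nodes $P_{0,\lambda}$ are the first core list.

Applying $H_{\lambda'}$ along axis 1 to the first two components of $Q_{j,\lambda}(y)$ gives a function of $P_{j-1,\lambda'}(y)$. Applying $H_{\lambda'}$ along axis 2 to the first component of $P_{j,\lambda}(y)$ gives a function of $Q_{j,\lambda'}(y)$. Each operation acts on at most $2a^2$ blocks. By Proposition 2.3(iii), we may therefore derive $Q_{j,\lambda}$ from $(P_{j-1,\lambda'})_{\lambda'}$, and $P_{j,\lambda}$ from $(Q_{j,\lambda'})_{\lambda'}$. The map $g$ factors through any $P_{a,\lambda}$. All new nodes have dimension at most $4\beta a^2\le d^{5/6}$.

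*Step 3. The effect of a round.* Solutions extend to the new network by taking quotients. The size grows by a factor at most $w^c$, where $c$ depends only on $J$. We claim that, after enlarging $c$, a $(4K,\Gamma)$-sound network with $\Gamma\ge1$ and $8K\le2^\kappa$ becomes $(K,w^c\Gamma)$-sound.

Take $K$-sparse measures on the new network with largest edge error $\delta$. For each replaced node $u$, Theorem 3.1 gives a $4K$-sparse measure $\nu_u$. Call $\|\mu-\nu_u/Z\|$ the error of a gadget node $Y/Z$ carrying $\mu$. Each core list has mean error at most $2\delta/\eta$. By Proposition 2.3(i), a node derived from a list with mean error $E$ has error at most $(E+\delta)/(1-2\eta)$.

Every gadget node, including each core node, is reached from a core list by one derivation in case (a), and by at most $2a$ in case (b). All errors are therefore at most $3\delta/\eta=O(w\delta)$.

Put $\nu_u=\mu_u$ at the retained nodes. The measures $\nu_u$ have errors $O(w\delta)$ on the composed edges. By Proposition 2.3(i), the same holds on the original edges. Soundness gives $\|\nu_u\|=O(w\Gamma\delta)$, and the claim follows.

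*Step 4. Iteration.* Repeat until the width is below $(1+8\alpha)\kappa$. The rounds with $w\ge(4\beta)^6$ have widths at most $N,N^{5/6},N^{(5/6)^2},\dots$, whose product is at most $N^6$. There are $O(J\log\beta)$ further rounds, and the product of their widths is $2^{O((\log\log N)^2)}\le N$. The total number of rounds is $O(\log\log N)$.

Let $K=2^{\lceil(1-\alpha)\kappa\rceil}$. Multiplying $K$ by 4 for each round keeps it below $2^\kappa/8$. Thus the final network has size $M\le N^{8c}$, and in the unsatisfiable case it is $(K,\Gamma)$-sound with $\Gamma\le N^{8c}$. Since $c$ does not depend on $C$, we can choose $C$ so that $2N^{8c}\le2^{\alpha\kappa}$.

Let the columns of $A$ be the unforbidden points of all nodes. Let its rows compute $g\mu_u-g'\mu_{u'}$ for all edges. Then $2^\kappa\le n\le2^{(1+9\alpha)\kappa}$, and $A$ is computed in polynomial time. A solution gives a $0/1$ kernel vector with at most $M\le n^\alpha$ ones, which proves (i).

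For (ii), let $\mathbf v\in\ker A$ and $|S|\le K$. Every edge error of $\mathbf v_S$ is at most $\|\mathbf v_{S^c}\|_1$. Hence
$$\|\mathbf v\|_1\le(M\Gamma+1)\|\mathbf v_{S^c}\|_1\le n^{2\alpha}\|\mathbf v_{S^c}\|_1 .$$
Finally, $K\ge n^{1-10\alpha}\ge n^{1-\varepsilon}$. $\square$

## 4 Consequences for several sparse problems

In both reductions $n$ can be made larger than any prescribed constant. Roundings and constant factors are absorbed by running them with a smaller $\varepsilon$.

### 4.1 Compressive sensing

**Theorem 4.1** *Fix $\varepsilon\in(0,1/2)$. For $A\in\{0,\pm1\}^{m\times n}$ with $m<n$, it is W[1]-hard to distinguish the following cases:*

(i) *$s_f(A)\ge n^{1-\varepsilon}$ for every penalty $f$, including $f(t)=t$;*

(ii) *$s_f(A)<n^\varepsilon$ for every penalty $f$, including $f=\operatorname{sign}$.*

**Proof** Apply Theorem 3.2 with $\rho=1/4$, and then Proposition 2.1. $\square$

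**Remark 4.1** Recovery orders lie between $0$ and $n$, so the exponent of the gap is optimal. Since $\rho$ is arbitrary in Theorem 3.2, the null space constant
$$\max\{\|\mathbf v_S\|_1:\ \mathbf v\in\ker A,\ \|\mathbf v\|_1\le1,\ |S|\le s\}$$
is also W[1]-hard to approximate within any constant factor.

**Theorem 4.2** *Fix $\varepsilon\in(0,1/4)$. For rational matrices $A$ with $n$ columns, it is NP-hard to distinguish*

(i) *the case that $s_p(A)\ge n^{1-\varepsilon}$ for all $p\in(0,1-\varepsilon]$ from the case $s_0(A)<n^\varepsilon$;*

(ii) *the case $s_1(A)\ge n^{1/2-\varepsilon}$ from the case $s_1(A)<n^\varepsilon$.*

**Proof** Apply Theorem 3.3 with $\zeta=\varepsilon^2/4$ in place of $\varepsilon$.

(i) In the satisfiable case, $s_0(A)<n^\zeta$. In the other case, let $\mathbf v\in\ker A$ with $\|\mathbf v\|_1=1$. Removing the $\lfloor n^{1-\zeta}\rfloor$ largest entries leaves norm at least $n^{-\zeta}$. So at least $n^{1-\zeta}$ entries have modulus at least $n^{-1-\zeta}$, and $\|\mathbf v\|_p^p\ge n^{1-p-2\zeta}$. For $|S|\le\lceil n^{1-\varepsilon}\rceil$, $p\le1-\varepsilon$ and large $n$, Hölder's inequality gives
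$$\|\mathbf v_S\|_p^p\le|S|^{1-p}\le2n^{1-p-\varepsilon^2}<\tfrac12\|\mathbf v\|_p^p .$$
Proposition 2.1(i) applies.

(ii) Let $A'$ have $n'=n(n+1)$ columns and kernel
$$\{(\mathbf v,\mathbf v/n,\dots,\mathbf v/n):\ \mathbf v\in\ker A\},$$
with $n$ copies of $\mathbf v/n$. Such a vector has $\ell_1$ norm $2\|\mathbf v\|_1$. In the satisfiable case, one of them has half its norm on at most $n^\zeta$ entries, so $s_1(A')<n^\zeta$. In the other case, for $\mathbf v\ne\mathbf 0$, any $s<n^{1-\zeta}$ entries carry norm at most
$$(1-n^{-\zeta}+s/n)\|\mathbf v\|_1<\|\mathbf v\|_1 .$$
Hence $s_1(A')\ge n^{1-\zeta}-1\ge(n')^{1/2-\varepsilon}$. $\square$

### 4.2 The constant $p^*$

Define $p^*(A,s)=\sup\{p\in(0,1]:s_p(A)\ge s\}$, with value $0$ if the set is empty. This is the equivalence constant taken uniformly over all right-hand sides with an $s$-sparse solution. It is hard to estimate even when all those sparsest solutions are unique.

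**Theorem 4.3** *Consider rational matrices $A$ with $n$ columns, let $s=\lfloor\sqrt n\rfloor$, and suppose $s_0(A)\ge s$ is promised. It is W[1]-hard to distinguish $p^*(A,s)=1$ from $p^*(A,s)\le2/n$.*

**Proof** Let $A_0$, with $n_0$ columns, be given by Theorem 3.2 with $\varepsilon=\rho=1/4$. Let $B=(1/(i+j))_{i,j\le n_0}$, a Cauchy matrix all of whose minors are nonzero. Put $\delta=2^{-n_0^2}$ and
$$A=\begin{pmatrix}A_0&0\\ \delta B&-I\end{pmatrix},\qquad n=2n_0 .$$
The kernel consists of the vectors $(\mathbf v,\delta B\mathbf v)$ with $\mathbf v\in\ker A_0$. If $\mathbf v$ has $j\ge1$ nonzero entries, then $B\mathbf v$ has at most $j-1$ zeros. So every nonzero kernel vector has more than $n_0$ nonzero entries, and $s_0(A)\ge s$.

If there is no clique, any $s$ entries of a nonzero kernel vector carry norm at most $(1/4+n_0\delta)\|\mathbf v\|_1<\frac12\|\mathbf v\|_1$. Thus $p^*(A,s)=1$.

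If there is a clique, let $\mathbf v$ be the vector from Theorem 3.2(i). Then $(\mathbf v,\mathbf 0)$ is $s$-sparse and has the same image as $(\mathbf 0,-\delta B\mathbf v)$. For every $p\in[1/n_0,1]$,
$$\|\delta B\mathbf v\|_p^p\le n_0(n_0\delta)^{1/n_0}<1\le\|\mathbf v\|_p^p .$$
Hence $p^*(A,s)\le1/n_0$. $\square$

### 4.3 Phaseless compressive sensing

Replace the constraint in (1) by $|\Phi\mathbf z|=|\Phi\mathbf x|$, and count recovery as successful when the optimal solutions are exactly $\pm\mathbf x$. The feasible set is now a finite union of polyhedra.

**Theorem 4.4** *Theorem 4.1 also holds for the phaseless recovery order of integer matrices $\Phi$ with fewer rows than columns.*

**Proof** Take $A$ from the proof of Theorem 4.1. Put $\Phi=BA$, where $B$ is a $(2m-1)\times m$ Vandermonde matrix with nodes $1,\dots,2m-1$. Since $m\le n^{1-\gamma}$, we have $2m-1<n$.

If $|\Phi\mathbf z|=|\Phi\mathbf x|$, then one of the vectors $B(A\mathbf z\pm A\mathbf x)$ has at least $m$ zero entries. So the feasible set is exactly $\{\mathbf z:A\mathbf z=\pm A\mathbf x\}$. In case (i) of Theorem 4.1, the optimal solutions are therefore $\pm\mathbf x$. In case (ii), the sparse kernel vector is not recovered, because $\mathbf 0$ is feasible. $\square$

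## 5 Conclusions

Sufficiently concave relaxations of sparse problems are known to be exact. We have shown that, unless FPT $=$ W[1], no efficiently computable expression can describe this exactness for all matrices, even roughly. Every polynomial-time sufficient condition fails to certify order $n^\varepsilon$ for some matrices on which all relaxations have order at least $n^{1-\varepsilon}$. For $\ell_p$-minimization with fixed $p<1$, the assumption P $\ne$ NP suffices.

Under P $\ne$ NP alone, we reach only the exponent $1/2$ for $\ell_1$-minimization, and whether exponent $1$ holds remains open. The results concern worst-case matrices and do not address certification for random ones.
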